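# From Chaos to Acceleration: Gradient Descent Beats the Power Method in Rank-One Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments suggest that gradient descent is fastest at step-sizes that make it chaotic. We prove that chaos can give a polynomial speed-up. The model is rank-one factorization of an arbitrary positive semidefinite matrix with top eigenvalue $1$ and eigengap $\delta$. Every constant step-size below the chaotic phase needs $\Omega(1/\delta)$ iterations in the worst case to find the top eigenvector. From a small random initialization, every constant step-size in an explicit interval just below $3\sqrt3/2-1$ needs only $\tilde O(\delta^{-2/3})$ iterations. A monotone warm-up that changes the step-size by $O(\sqrt\delta)$ in total needs $\tilde O(\delta^{-1/2})$ iterations, which is the Lanczos rate. The norm of the iterate follows a perturbed cubic map and sets an effective step-size for the direction. The fold of this map gives the effective step-sizes the same square-root law as a Chebyshev schedule.

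## 1 Introduction

Gradient descent, $x_{t+1}=x_t-\eta\nabla\ell(x_t)$, is slow on ill-conditioned problems. The usual remedies are to add momentum or to insert very long steps according to a designed schedule. In deep learning, one often just raises $\eta$ past the classical stability threshold (Cohen et al., 2021).

There is evidence that the resulting chaos is useful. Van den Doel and Ascher (2012) observed that the faster variants of gradient descent are chaotic. Jiménez-González et al. (2025) found that training time with a constant step-size is smallest where trajectories become sensitive to their initialization, and proposed chaos as the cause. To our knowledge, no theorem supports this explanation. The known speed-ups from large constant step-sizes concern logistic-type losses, where a transient instability is followed by stable convergence. The following problem has thus remained open.

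*Can sustained chaos make plain gradient descent polynomially faster than it is at every non-chaotic step-size?*

We show that it can, on the basic non-convex problem
$$\ell(x)=\tfrac14\|xx^\top-A\|_F^2. \tag{1.1}$$
Our starting point is the idea of Chen et al. (2023), who reduced large-step training of quadratic models to a cubic map and analyzed it globally through its critical points. For (1.1), their map approximately governs the norm of the iterate. We ask what the motion of the norm does to the direction.

> **Contribution 1.** Let $\delta$ be the relative eigengap of $A$. Constant step-sizes below the chaotic phase need $\Omega(1/\delta)$ iterations in the worst case (Theorem 2.1). An explicit interval of chaotic constant step-sizes needs $\tilde O(\delta^{-2/3})$ iterations, for every spectrum and dimension (Corollary 1).

> **Contribution 2.** If the step-size increases monotonically within an interval of length $O(\sqrt\delta)$, then $\tilde O(\delta^{-1/2})$ iterations suffice, and the gap-free error is $\tilde O(1/T^2)$ after $T$ iterations (Corollary 2). The algorithm uses no momentum, no injected noise, and no step-size above $1.6$.

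Both results concern the direction of the last iterate. Both count the time spent escaping from the small initialization.

### 1.1 Related works

**Specific models.** Chen and Bruna (2023) and Ghosh et al. (2025) study period-two orbits in matrix factorization, and Liang and Montúfar (2025) study chaotic basin boundaries. Hofmann (2026) develops the phase diagram of the cubic map and shows that the best step-size for a linear network can exceed the first stability threshold. Lu et al. (2026) compute eigenvectors with unstable step-sizes on the sphere, with a global complexity that is linear in the inverse gap. The rate $\delta^{-1/2}$ is attained by the Lanczos method (Kuczyński and Woźniakowski, 1992) and by momentum (Xu et al., 2018). It is optimal up to logarithms for matrix-vector algorithms (Simchowitz et al., 2018). The fact that a small initialization acts as a power method is from Stöger and Soltanolkotabi (2021).

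**General results.** Large constant step-sizes accelerate separable logistic regression, with or without regularization (Wu et al., 2024, 2025; Crawshaw and Liu, 2026; Gong and Li, 2026). Designed schedules accelerate convex problems (Agarwal et al., 2021; Altschuler and Parrilo, 2023). Closest to our mechanism is acceleration by inverse step-sizes drawn from the arcsine law (Pronzato and Zhigljavsky, 2011; Kalousek, 2017; Altschuler and Parrilo, 2024). Our Lemma 3 rests on a local form of the equalization identity used there. In those works the user supplies the law. Here the deterministic dynamics has to produce it, while coupled to the direction that it accelerates.

**Dynamical systems.** The step-size $3\sqrt3/2-1$ is the constant from which Chen et al. (2023) prove Li–Yorke chaos. It is also where the two wells of the cubic map merge (Rogers and Whitley, 1983; Hofmann, 2026). Square-root spikes in invariant densities are well known (Ruelle, 2009). We borrow return maps from Jakobson (1981), the variation inequality from Lasota and Yorke (1973), and curves carrying densities from Chernov and Dolgopyat (2009). We prove the versions that we need.

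## 2 Analyzing a dynamical system driven by a cubic map

**Notations and definitions.** The symmetric matrix $A$ has eigenvalues $1=\lambda_1\ge\dots\ge\lambda_d\ge0$ and orthonormal eigenvectors $v_i$. Put $\delta_i=1-\lambda_i$ and $\delta=\delta_2$. Gradient descent on (1.1) is
$$x_{t+1}=x_t+\eta_t(A-\|x_t\|^2I)x_t. \tag{2.1}$$
Let $q_{i,t}=\langle x_t,v_i\rangle/\langle x_t,v_1\rangle$, so that $\tan^2\angle(x_t,v_1)=\sum_{i\ge2}q_{i,t}^2$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $O(\cdot)$ and $\asymp$ hide such constants, and $\tilde O,\tilde\Omega$ also hide powers of logarithms. Set
$$b=3\sqrt3/2,\qquad \eta_*=b-1\approx1.598.$$

**Step-sizes below chaos.** On the line spanned by $v_1$, the quantity $s=\eta\|x\|^2$ evolves by $\phi_\eta(s)=s(1+\eta-s)^2$. In the coordinate $s-\eta$, this is the map of Chen et al. (2023) with parameter $\eta$. They show that it is Li–Yorke chaotic for $\eta_*\le\eta\le2$ (in the proof of their Lemma 2) and divergent for $\eta>2$.

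**Theorem 2.1.** *Let $\eta_t\equiv\eta>0$, $\|x_0\|\le1$, $\langle x_0,v_1\rangle\ne0$ and $\delta\le1/9$.*

- *(i) If $\eta\le4/3$, or if $\eta\le3/2$ and $\lambda_d\ge1/3$, then $|q_{2,t}|\ge(1-9\delta)^t|q_{2,0}|$ for all $t$.*
- *(ii) If $3/2\le\eta\le\eta_*$, then $\phi_\eta$ is Li–Yorke chaotic.*

For a uniformly random initial direction, $|q_{2,0}|\ge1$ with probability $1/2$. So when $\lambda_d\ge1/3$, every step-size that is neither chaotic nor divergent needs $\Omega(1/\delta)$ iterations.

**Step-sizes just below $\eta_*$.** The next definition covers both constant step-sizes and warm-up. In it, $C_0$ is a large absolute constant, chosen after all the others.

**Definition 1 (Near-critical run).** Let $\Lambda,n$ and $k\ge0$ be integers, and put $\kappa_m=2^{-m}\Lambda^{-5}/n$. Assume
$$\Lambda\ge C_0\log(dn),\qquad n\ge\Lambda^{40},\qquad \kappa_k\ge\Lambda^{34}/n^2 .$$
Let $T_0=\Lambda^{21}n$ and $T=T_0+(k+1)n$. For $0\le m\le k$, *stage* $m$ is the time interval $[T_0+mn,\,T_0+(m+1)n)$, and on it we set $\kappa(t)=\kappa_m$. Set $\kappa(t)=\kappa_0$ for $t<T_0$ and $\kappa(t)=\kappa_k$ for $t\ge T$. A *near-critical run* is (2.1) with
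$$\eta_t=\frac{\eta_*}{1+b\varepsilon_t},\qquad x_0=b^{-T_0}e^{U}\xi .$$
Here $\varepsilon_t\in[\kappa(t),2\kappa(t)]$ is any deterministic sequence, $U$ is uniform on $(-1,0)$, and $\xi$ is independent of $U$ and uniform on the unit sphere.

**Theorem 2.2.** *With probability at least $1-1/\Lambda$, a near-critical run satisfies, for every $i\ge2$,*
$$|q_{i,T}|\le\exp\Big(2\Lambda-\Lambda^{-8}\min\Big\{\sqrt n,\ n\sqrt{\delta_i},\ \frac{n\delta_i}{\sqrt{\kappa_k}}\Big\}\Big).$$

No step-sizes are excluded. In particular, the theorem covers periodic windows of the cubic map, because the run ends before the orbit is likely to be trapped.

**Reduction to the cubic map.** Put $z_t=\sqrt{\eta_*/b}\,x_t$ and
$$r_t=\|z_t\|,\quad w_t=1+\varepsilon_t-r_t^2,\quad \beta_t=\frac{b}{1+b\varepsilon_t},\quad \Delta_i=\frac{\eta_*}{b}\delta_i\in[0,0.62].$$
Then (2.1) reads $\langle z_{t+1},v_i\rangle=\beta_t(w_t-\Delta_i)\langle z_t,v_i\rangle$. When $w_t>0$, this gives
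$$q_{i,t+1}=\Big(1-\frac{\Delta_i}{w_t}\Big)q_{i,t},\qquad r_{t+1}=\beta_tr_tw_te^{E_t}, \tag{2.2}$$
where
$$E_t=\frac12\log\Big(1-\frac{2\mu_{1,t}}{w_t}+\frac{\mu_{2,t}}{w_t^2}\Big),\qquad \mu_{a,t}=\frac{\sum_{i\ge1}\Delta_i^aq_{i,t}^2}{\sum_{i\ge1}q_{i,t}^2}.$$
So the direction performs gradient descent on a quadratic, with step-size $1/w_t$. The radius follows a perturbation of
$$f(r)=br(1-r^2).$$
The critical point $r_c=1/\sqrt3$ has $f(r_c)=1$. The fixed point $p=\sqrt{1-1/b}\approx0.784$ has a second positive preimage $\hat p\approx0.342$.

The intuition is as follows. A visit at distance $\sigma$ from $r_c$ produces $w\approx a+9\sigma^2$ at the next step, with $a\asymp\varepsilon_t$. Such a long step damps the slow modes but may amplify the others. If $\sigma$ is locally uniform, the amplification cancels on average, because (Lemma 6)
$$\int_{\mathbb R}\log\Big|1-\frac{\Delta}{a+\zeta^2}\Big|\,d\zeta=-2\pi\Big(\sqrt a-\sqrt{(a-\Delta)_+}\Big)\le-\pi\min\Big\{\sqrt a,\frac{\Delta}{\sqrt a}\Big\}. \tag{2.3}$$

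To make this rigorous, fix $\xi$ with $|\langle\xi,v_1\rangle|\ge e^{-\Lambda}$. This inequality fails with probability at most $\sqrt d\,e^{-\Lambda}$. From now on only $U$ is random. Define
$$\psi_\Delta(w)=\log\max\{|1-\Delta/w|,\,n^{-4}\},\qquad M_t(\Delta)=\Lambda+\sum_{s<t}\psi_\Delta(w_s),$$
so that $\log|q_{i,t}|\le M_t(\Delta_i)$. Also put
$$\theta=\Lambda^{-2},\quad\gamma=2.2,\quad h=\Lambda\kappa_0,\quad J=(\hat p+h,\,p-h),\quad H=[r_c-h,\,r_c+h].$$
Let $t_0$ be the first time with $r_t>\hat p$. Let $t_{j+1}$ be the first time $t\ge t_j+2$ with $r_t>\hat p$.

**Definition 2 (Laps).**

- The *laps of generation $0$* are the maximal open intervals of values of $U$ on which $t_0$ is constant and $r_{t_0}\in J$.
- A lap of generation $j$ is *aligned* if $M_{t_j}(\Delta_i)\le-\Lambda$ throughout the lap, for every $i$ with $\Delta_i>\theta\kappa(t_j)$.
- The *children* of an aligned lap are its maximal open subintervals on which $r_{t_j}\notin H$, $t_{j+1}$ is constant and $r_{t_{j+1}}\in J$. They are the laps of generation $j+1$. Other laps have no children.
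- $U$ is *lost* at generation $j+1$ if it lies in an aligned lap of generation $j$ but in none of its children. It is lost at generation $0$ if it lies in no lap.

On a lap of generation $j$ we use $u=r_{t_j}$ as the coordinate, and we identify the lap with its range in $J$. Primes denote derivatives in $u$. We write $\sigma=u-r_c$, and $\omega$ for the density of the law of $U$ in this coordinate. The dependence of the past on $u$ is measured by
$$P_t=\sum_{s<t}|(\log w_s)'|,\qquad R_t=\sum_{s<t}|(\log w_s)''|,\qquad D=R_{t_j}+|(\log\omega)'|.$$
A lap is *regular* if it contains $[0.4,0.7]$ and $D\le C_1$ on it. The absolute constant $C_1$ is fixed in the proof of Lemma 2.

Theorem 2.2 rests on three lemmas. The first says that the return map expands despite the coupling.

**Lemma 1.** *We have $T_0<t_0\le T_0+C\Lambda^{16}$. The time $t_0$ takes at most $C$ values. Each of its level sets is an interval, on which $dr_{t_0}/dU\asymp1$ and $D\le C$.*

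*On every lap, $u$ is a smooth coordinate, $w_s\ge\kappa(s)$ for $s\le t_j$, $P_{t_j}\le C$ and $D\le1/\kappa_0$.*

*On an aligned lap, put $\kappa=\kappa(t_j)$, $W=w_{t_j+1}$ and $W_*=1-f(u)^2$. Then:*

- *(i) $W\ge\kappa(t_j+1)$ and $W\asymp\sigma^2+\kappa$. Also $|W-W_*|+|W'-W_*'|\le C\kappa$ and $|W''-W_*''|\le C\kappa(1+D)$.*
- *(ii) Outside $H$, we have $t_{j+1}-t_j\le\Lambda$, and $r_{s+1}=f(r_s)+O(\kappa)$ for $t_j\le s<t_{j+1}$. On each side of $H$, every level set of $t_{j+1}$ is an interval. On it, $F=r_{t_{j+1}}$ satisfies*
$$\sigma F'>0,\qquad |F'|\ge\gamma,\qquad |F'|\asymp\frac{|\sigma|}{\sigma^2+\kappa},\qquad \frac{|F''|}{F'^2}\le C\Big(1+\frac{\kappa}{\sigma^2}\Big). \tag{2.4}$$

The second says that losses and irregular laps are rare.

**Lemma 2.** *The probability of being lost at any given generation is at most $C\Lambda h$. For $j\ge\Lambda$ and $0<y\le1$,*
$$\mathbb P\big(U\text{ lies in an irregular lap of generation }j\text{ and }|\sigma|\le y\big)\le C\Lambda^2\sqrt{\kappa_0y}.$$

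The third says that (2.3) takes effect on regular laps. Write
$$X_j(\Delta)=\psi_\Delta(w_{t_j+1}),\qquad g_j(\Delta)=\min\big\{\sqrt{\kappa(t_j)},\ \Delta/\sqrt{\kappa(t_j)}\big\}.$$

**Lemma 3.** *Let $I$ be an aligned regular lap of generation $j$. For $n^{-2}\le\Delta\le0.62$ and $0<\tau\le1/\Lambda$,*
$$\log\mathbb E\big[e^{\tau X_j(\Delta)}\,\big|\,I\big]\le\tau\big(-c\,g_j(\Delta)+C\Lambda\Delta\big)+C\tau^2\sqrt\Delta .$$

The proof closes by induction. Alignment gives expansion, expansion gives the cancellation, and the cancellation preserves alignment.

## 3 Applications to low-rank models

### 3.1 Example 1: Principal component analysis

Let $\hat x_T=x_T/\|x_T\|$. Then
$$\ell(\hat x_T)-\min\ell=\tfrac12(1-\hat x_T^\top A\hat x_T)\le\tfrac12\tan^2\angle(x_T,v_1).$$
So one final normalization turns a small angle into a small excess loss. Fix an accuracy $\alpha\in(0,1/2)$, and let $\Lambda=\lceil C_2\log(d/(\alpha\delta))\rceil$, with $C_2$ large compared with $C_0$. Any larger $\Lambda$ is also allowed.

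**Corollary 1 (Constant step-size).** *Take $k=0$ and $n=\lceil\Lambda^{40}\delta^{-2/3}\rceil$. For every constant step-size*
$$\eta\in\Big[\frac{\eta_*}{1+2b\kappa_0},\ \frac{\eta_*}{1+b\kappa_0}\Big],$$
*the run has $|\tan\angle(x_T,v_1)|\le\alpha$ at time $T=\tilde O(\delta^{-2/3})$, with probability at least $1-1/\Lambda$.*

*If $\delta\le\Lambda^{-40}$ and we take $n=\lceil1/\delta\rceil$ instead, then $T=\tilde O(1/\delta)$ and the bound on the angle becomes $\exp(-\tilde\Omega(T\sqrt\delta))$.*

In the second statement, a constant step-size attains the Chebyshev exponent up to logarithms. By Theorem 2.1, a non-chaotic one gains only a factor $\exp(-O(T\delta))$ in the worst case.

**Corollary 2 (Warm-up).** *Take $n=\lceil\Lambda^{40}\delta^{-1/2}\rceil$, the largest $k$ allowed by Definition 1, and $\varepsilon_t=\kappa(t)$. The step-sizes are nondecreasing and lie in $[\eta_*-\sqrt\delta,\eta_*]$. With probability at least $1-1/\Lambda$, we have $|\tan\angle(x_T,v_1)|\le\alpha$ at time $T=\tilde O(\delta^{-1/2})$.*

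*Without any gap assumption, for all admissible $\Lambda,n$ and the largest $k$, with the same probability,*
$$\ell(\hat x_T)-\min\ell\le\Lambda^{36}/n^2=\tilde O(1/T^2).$$

Both corollaries require knowing the scale $\lambda_1$ to relative accuracy of order $\kappa_k$. Chebyshev iteration and momentum need comparable information about $\lambda_2$.

### 3.2 Example 2: A neuron with quadratic activation

Let $X\sim N(0,I_d)$. Let the label be the output of a two-layer network with quadratic activation and unit outer weights, that is, $Y=X^\top BX$ with $B\succeq0$. Denote the two largest eigenvalues of $B$ by $\nu_1>\nu_2$, and scale the labels so that $\operatorname{tr}B+2\nu_1=3$. We train one neuron on the population loss
$$\tfrac1{12}\,\mathbb E\big((x^\top X)^2-Y\big)^2 .$$

**Theorem 3.1.** *Gradient descent on this loss is (2.1) with $\delta=\frac23(\nu_1-\nu_2)$ and $\lambda_d\ge1/3$, and $v_1$ is the top eigenvector of $B$. Hence Theorem 2.1 (for $\delta\le1/9$) and Corollaries 1 and 2 apply.*

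In this model, the separation between chaotic and non-chaotic step-sizes therefore holds for every teacher with a sufficiently small gap.

## 4 Conclusion

Chaos can accelerate gradient descent by a polynomial factor. In rank-one factorization, it is also necessary for a non-divergent constant step-size to accelerate in the worst case. Near $\eta_*$, the cubic map generates long effective steps with the right frequencies, and a vanishingly small warm-up then gives the optimal dependence on the gap.

The results have limits. The powers of $\Lambda$ are large and unoptimized, so the separation is asymptotic. The initialization is exponentially small, the step-size must be tuned, and the guarantee holds at a prescribed time. Two questions remain: (i) whether an exactly constant step-size attains $\tilde O(\delta^{-1/2})$ at constant accuracy, and (ii) whether the mechanism persists at higher rank or depth.

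## A Proofs of Main Results

### A.1 Proofs of results in Section 2

Since $C_0$ is large, $\Lambda$ and $n$ exceed any given constant, and $e^{-\Lambda}$ and $\gamma^{-\Lambda}$ are smaller than any given power of $1/(dn)$. Also $k+1\le\Lambda$. Since $\Delta\le0.62<2/b$, we have
$$\psi_\Delta(w)\le0\ \text{ if }w\ge1/b,\qquad -4\log n\le\psi_\Delta(w)\le2\log n\ \text{ if }w\ge n^{-2}. \tag{A.1}$$
The first case applies whenever $r_s\le p$. So along a chain of laps, only the steps $s=t_j+1$ can increase $M$.

We begin with two technical lemmas.

**Lemma 4.** *Let $u\in[\hat p,p]$ and $N\ge2$. If the iterates of $f$ satisfy $f^{(s)}(u)\le0.35$ for $2\le s<N$, then $|(f^{(N)})'(u)|^2\ge16f^{(N)}(u)$.*

*Proof.* Let $y=f(u)\in[p,1]$. We have $1-y=b(u-r_c)^2(u+2r_c)$ and $u\ge1/3$. Hence
$$f'(u)^2=9b\,\frac{(u+r_c)^2}{u+2r_c}\,(1-y)\ge13(1-y),\qquad f'(y)^2(1-y)=\frac{b(3y^2-1)^2}{y(1+y)}\,f(y)\ge1.3f(y).$$
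Both fractions are increasing, so it suffices to evaluate them at $u=1/3$ and $y=p$. Multiplying the two bounds gives the case $N=2$.

For $0\le r\le0.35$ we have $f'(r)^2\ge2.7>b$, so $rf'(r)^2\ge f(r)$. Induction on $N$ finishes the proof. ∎

**Lemma 5.** *Let $t\le s\le t+n$ and $\kappa=\kappa(t)$. Consider an interval of values of $U$, with any smooth coordinate. Suppose that on it $w_{s'}\ge\kappa(s')$ for all $s'\le s$, and $M_s(\Delta_i)\le-\Lambda+2\log n$ whenever $\Delta_i>\theta\kappa$. Then*
$$|E_s|\le\frac{C\theta\kappa}{w_s},\qquad |E_s'|\le\frac{C\theta\kappa}{w_s}P_{s+1},\qquad |E_s''|\le\frac{C\theta\kappa}{w_s}\big(R_{s+1}+P_{s+1}^2\big).$$

*Proof.* Let $K_0=1$, $K_1=P_s$ and $K_2=R_s+P_s^2$. We have $q_{i,s}=q_{i,0}\prod_{s'<s}(1-\Delta_i/w_{s'})$, and $q_{i,0}$ does not depend on $U$.

If $\Delta_i\le\theta\kappa$, then $\Delta_i/w_{s'}\le2\theta$ in every factor. Differentiating logarithms shows that the $l$-th derivative of $q_{i,s}^2$ is at most $CK_lq_{i,s}^2$ in absolute value, for $l\le2$.

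If $\Delta_i>\theta\kappa$, use the product rule. We have $\Delta_i/w_{s'}\le n^2$, and deleting one factor from the product $e^{M_s(\Delta_i)}$ multiplies it by at most $n^4$. So the $l$-th derivative of $q_{i,s}^2$ is at most $Cn^{12}e^{2M_s(\Delta_i)}K_l\le(\theta\kappa)^2K_l/d$.

Since $\sum_iq_{i,s}^2\ge1$, the quotient rule bounds the $l$-th derivative of $\mu_{a,s}$ by $C(\theta\kappa)^aK_l$, for $a=1,2$. Substitute this into the formula for $E_s$, and use $\theta\kappa/w_s\le2\theta$. ∎

**Proof of Lemma 1.** Write $\rho_s=\log r_s$. We give the inductive step first and the base case last.

Consider an aligned lap, with $t=t_j$. Assume only that $w_s\ge\kappa(s)$ for $s\le t$, $P_t\le\Lambda$ and $D\le1/\kappa_0$. The constants below then do not depend on $j$. By (A.1), the hypothesis on $M_s$ in Lemma 5 persists up to time $t_{j+1}$.

*Step 1: the value $W$.* Since $w_t\ge1/b$, Lemma 5 gives
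$$|E_t|\le C\theta\kappa,\qquad |E_t'|\le C\kappa,\qquad |E_t''|\le C\kappa(1+D).$$
The comparisons with $W_*$ follow from the formula
$$W=1+\varepsilon_{t+1}-\beta_t^2u^2(1+\varepsilon_t-u^2)^2e^{2E_t}.$$
Maximizing the polynomial factor over $u$ gives
$$r_{t+1}^2\le\frac{(1+\varepsilon_t)^3}{(1+b\varepsilon_t)^2}\,e^{C\theta\kappa}\le1,$$
because $2b-3>2$. Thus $W\ge\varepsilon_{t+1}\ge\kappa(t+1)$. On $J$ we have $W_*\asymp\sigma^2$ and $W_*'/\sigma\asymp1$. This proves (i).

*Step 2: the long step.* Let $|\sigma|>h\ge\Lambda\kappa$. Then $W'/\sigma\asymp1$ and $|W''|\le C$. Put $\Gamma=|W'|/W$. We have
$$\Gamma\asymp\frac{|\sigma|}{\sigma^2+\kappa}\ge c\min\Big\{\frac1{|\sigma|},\Lambda\Big\},\qquad \Gamma^2+|(\log W)''|\le\frac CW .$$
Hence, for $s=t+1$,
$$P_{s+1}\le C\Lambda\Gamma,\qquad R_{s+1}\le1/\kappa_0+C/W. \tag{A.2}$$
Lemma 5 now gives $|E_{t+1}'|\le C\Gamma/\Lambda$ and $|E_{t+1}''|\le C/W$. By (2.2),
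$$\rho_{t+2}'=\Big(1-\frac{W}{2r_{t+1}^2}\Big)\frac{W'}{W}+E_{t+1}' .$$
Here $r_{t+1}\ge p-C\kappa$, so $W/(2r_{t+1}^2)\le1/3$. Therefore $\operatorname{sign}(\sigma)\rho_{t+2}'\asymp\Gamma$. Differentiating once more gives $|\rho_{t+2}''|\le C/W$.

*Step 3: the climb.* For $t+2\le s<t_{j+1}$ we have $r_s\le\hat p$. So $w_s\ge0.87$ and $r_{s+1}\ge2r_s$. Since $r_{t+2}\ge c\kappa$, we get $t_{j+1}-t\le C\log n\le\Lambda$. Also $\sum_sr_s^2\le C$ over the climb. Every step from $t$ on has $w_s|E_s|\le C\kappa$, so $r_{s+1}=f(r_s)+O(\kappa)$.

During the climb,
$$(\log w_s)'=-\frac{2r_s^2}{w_s}\rho_s',\qquad (\log w_s)''=-\frac{2r_s^2}{w_s}\rho_s''+O(r_s^2\rho_s'^2).$$
It follows that
$$\rho_{s+1}'=\Big(1-\frac{2r_s^2}{w_s}\Big)\rho_s'+E_s',\qquad \rho_{s+1}''=\Big(1-\frac{2r_s^2}{w_s}\Big)\rho_s''+O(r_s^2\rho_s'^2)+E_s''.$$
The factors in parentheses lie in $[0.7,1]$, and their product is at least $c$.

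While (A.2) holds, Lemma 5 gives $|E_s'|\le C\kappa\Gamma$ and $|E_s''|\le C(\theta+\kappa)/W$. Over at most $\Lambda$ steps, these errors sum to $O(\Gamma/\Lambda)$ and $O(1/(\Lambda W))$. Induction on $s$ therefore preserves (A.2), and gives $\operatorname{sign}(\sigma)\rho_s'\asymp\Gamma$ and $|\rho_s''|\le C/W$ up to $s=t_{j+1}$. It also gives
$$\sum_{t\le s<t_{j+1}}|(\log w_s)'|\le C\Gamma,\qquad \sum_{t\le s<t_{j+1}}|(\log w_s)''|\le C/W .$$
As $F\asymp1$, this proves (2.4), apart from the bound $|F'|\ge\gamma$.

Work on one side of $H$. If $\{t_{j+1}\ge s\}$ is an interval, then $r_s$ is strictly monotone on it. So $\{t_{j+1}=s\}$ and $\{t_{j+1}\ge s+1\}$ are intervals. Induction from $s=t+2$ proves the claim about level sets.

*Step 4: expansion.* There is a constant $\sigma_0$ such that $|F'|\ge c\Gamma\ge3$ for $h<|\sigma|\le\sigma_0$.

For $|\sigma|\ge\sigma_0$, the number of steps $N=t_{j+1}-t$ is bounded, and every $w_s$ is bounded below. Hence $E_s'=O(\kappa)$ and $F'=(f^{(N)})'(u)+O(\kappa)$. The exact orbit of $u$ satisfies the hypothesis of Lemma 4, and $f^{(N)}(u)>1/3$. Thus $|F'|\ge4/\sqrt3-O(\kappa)>\gamma$.

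*Step 5: the children.* On a child, $F$ is a smooth coordinate. Mark quantities on the child with a tilde. We have $\tilde\omega=\omega/|F'|$, and the chain rule gives
$$\tilde P\le\frac{P_t+C\Gamma}{|F'|}\le\frac{P_t}\gamma+C,\qquad \tilde R\le\frac{R_t+C/W}{F'^2}+\frac{(P_t+C\Gamma)|F''|}{|F'|^3}.$$
The first inequality keeps $P$ below an absolute constant in all generations. Then
$$\tilde D\le D/\gamma+C(1+\kappa_0/\sigma^2). \tag{A.3}$$
Since $\kappa_0/h^2=1/(\Lambda^2\kappa_0)$, the bound $D\le1/\kappa_0$ is preserved.

*Step 6: generation $0$.* We have $\beta_t(1+\varepsilon_t)\le be^{-\kappa_0}$ for $t\le T_0$, and $\kappa_0T_0=\Lambda^{16}$. By induction,
$$r_t\le2^{t-T_0}e^{-\Lambda^{16}}\qquad(t\le T_0).$$
Following the top coordinate gives $r_{T_0}\ge e^{-C\Lambda^{16}}$. We also have
$$M_{T_0}(\Delta)\le\Lambda-T_0\Delta/2, \tag{A.4}$$
which is below $-\Lambda$ when $\Delta>\theta\kappa_0$.

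Now differentiate in $U$. Each nonzero coordinate satisfies
$$\log|\langle z_t,v_i\rangle|=\text{const}+U+\sum_{s<t}\log(w_s-\Delta_i).$$
By induction, $|w_s'|+|w_s''|\le Cr_s^2$ for $s<T_0$. So $\rho_{T_0}'\asymp1$, $|\rho_{T_0}''|\le C$ and $P_{T_0}+R_{T_0}\le1$.

From time $T_0$, Step 3 applies with $\Gamma$ and $W$ replaced by $1$. This climb has at most $C\Lambda^{16}$ steps. Now $P$ and $R$ stay bounded, so each of $E_s',E_s''$ is $O(\kappa_0)$ and their sums are negligible. We obtain $dr_{t_0}/dU\asymp1$, $P_{t_0}+D\le C$, and the claim about level sets.

Finally, let $s$ be the least value of $t_0$. Then $\rho_s$ varies by at most $C$ over all $U$. Hence $t_0\le s+C$. ∎

**Proof of Lemma 2.**

*Step 1: ends of laps.* Let $I$ be an aligned lap of generation $j$. Call an end of a child *forced* if it is the image of an end of $I\setminus H$. We claim that every other end lies in $\partial J$.

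Suppose instead that such an end has $F\in J$. By continuity, $r_s\le\hat p$ there for $t_j+2\le s<t_{j+1}$. These inequalities are strict, because $r_s=\hat p$ gives $r_{s+1}=p+O(\kappa_0)$, which is neither in $J$ nor at most $\hat p$. So the child extends past this end, a contradiction.

*Step 2: a variation inequality.* For a function $\chi\ge0$ on $I$, let $\|\chi\|$ be the total variation of its extension by zero. Its push-forward to a child $\tilde I$ is $\chi_{\tilde I}=(\chi/|F'|)\circ F^{-1}$. Let $V(\tilde I)$ be the variation of $\chi_{\tilde I}$ inside $\tilde I$, plus its values at forced ends.

If $\tilde I$ has a forced end, then $\|\chi_{\tilde I}\|\le2V(\tilde I)$. Otherwise $\tilde I=J$, and
$$\|\chi_{\tilde I}\|\le2V(\tilde I)+\frac2{|J|}\int\chi_{\tilde I}.$$
By (2.4), $|(1/F')'|\le C(1+\kappa_0/\sigma^2)$, and $1/|F'|\le C/\Lambda$ on $\partial H$. Also $\int_{|\sigma|>h}\kappa_0\sigma^{-2}d\sigma\le2/\Lambda$ and $\sup\chi\le\|\chi\|$. Summing over the children gives
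$$\sum_{\tilde I}\|\chi_{\tilde I}\|\le\Big(\frac2\gamma+\frac C\Lambda\Big)\|\chi\|+C\int\chi\le0.95\,\|\chi\|+C\int\chi .$$
Mass does not increase under push-forward. So in every later generation, the suprema of the push-forwards of $\chi$ sum to at most $C\|\chi\|$. In particular,
$$\sum_{I\text{ of generation }j}\ \sup_I\omega\le C\qquad\text{for all }j. \tag{A.5}$$

*Step 3: losses.* A point of an aligned lap is lost only if it lies in $H$, or if $F\in(\hat p,\,p+C\kappa_0]\setminus J$. The map $F$ has at most $2\Lambda$ monotone pieces, all expanding. So the lost points have length at most $C\Lambda h$, and (A.5) gives the claim. Generation $0$ follows in the same way from Lemma 1.

*Step 4: a criterion for regularity.* Call a child *central* if its preimage in the parent meets $\{|\sigma|\le\sqrt{\kappa_0}\}$. An end that is the image of a point of $\partial H$ belongs to a central child.

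Since $|f'(p)|=2b-3<\gamma$, there is $c_1\in(0,0.05)$ such that $|f'|\le\gamma$ within distance $3c_1$ of $p$. Consider an end that a child inherits from its parent. In both cases below the return takes two steps, and Lemma 1(ii) gives the stated outcome.

- A left end at $\hat p+h$ becomes a right end at $p-O(h)$.
- A right end at $p-y$, with $y\le c_1$, becomes a right end within $\gamma^2y+C\kappa_0$ of $p$.

So an end created on $\partial J$ and then inherited $a\ge1$ times is a right end within $Ch\gamma^{2a}$ of $p$, as long as this quantity is at most $c_1$. Let $L$ be the largest such $a$. Then $L\le\Lambda$ and $\gamma^{-L}\le C\sqrt h$.

Suppose that a lap of generation $j\ge\Lambda$ has these two properties:

- (a) as an interval of values of $U$, it shares no end with its ancestor of generation $j-L$;
- (b) none of the last $\Lambda$ children in its line of descent is central.

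Then both of its ends were created on $\partial J$ within the last $L$ generations. So the lap contains $(\hat p+h,\,p-c_1)\supset[0.4,0.7]$. By (A.3), $D\le\gamma^{-\Lambda}/\kappa_0+C\le C_1$ for an absolute constant $C_1$. The lap is therefore regular.

*Step 5: failure of (a).* Each lap of generation $j-L$ shares an end with at most two descendants of generation $j$. Densities shrink by a factor of at least $\gamma$ per generation. By (A.5), laps violating (a) contribute at most $C\gamma^{-L}y\le C\sqrt h\,y$ to the probability.

*Step 6: failure of (b).* For $|\sigma|\ge\sqrt{\kappa_0}$ we have $|F'|\ge c/|\sigma|$, while $|J|<1$. So the preimage of a central child lies in $\{|\sigma|\le C\sqrt{\kappa_0}\}$. On that set, $|F'|\ge c|\sigma|/\kappa_0$.

Fix an aligned lap of generation $l\in[j-\Lambda,j)$, and one of its central children. Apply Step 2 to $\chi=1$ on this child. The points of the child that reach generation $j$ within distance $y$ of $r_c$ then have length at most $Cy$.

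There are at most $2\Lambda$ children. For any $y'>0$, the preimages of these sets therefore have total length at most
$$2y'+C\Lambda y\kappa_0/y'.$$
Take $y'=\sqrt{\kappa_0y}$, use (A.5), and sum over $l$. The result is $C\Lambda^2\sqrt{\kappa_0y}$, which also dominates the bound from Step 5. ∎

**Proof of Lemma 3.** We have $W_*''(r_c)=18$. By Lemma 1(i) and regularity, $W$ has a local minimum $a\asymp\kappa$ at a point $u_\circ=r_c+O(\kappa)$, and
$$W''=18+O(|u-u_\circ|+\kappa).$$
Put $\zeta=\operatorname{sign}(u-u_\circ)\sqrt{W-a}$. Integrating twice gives $d\zeta/du=3+O(|\zeta|+\kappa)$ on a fixed interval $|\zeta|\le\zeta_0$. By regularity, the conditional density of $\zeta$ on this interval is $\omega_0(1+O(|\zeta|+\kappa))$, with $\omega_0\asymp1$.

Let $G(\zeta)=\log|1-\Delta/(a+\zeta^2)|$. For $|\zeta|\ge2\sqrt\Delta$ we have $|G|\le2\Delta/\zeta^2$. On the remaining interval, rescale $\zeta$ by $\sqrt\Delta$. There $G$ is bounded if $a\ge2\Delta$. Otherwise it is a difference of logarithms of absolute values of monic quadratics with bounded coefficients. Hence
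$$\int_{\mathbb R}(|G|+G^2)\le C\sqrt\Delta,\qquad \int_{|\zeta|\le\zeta_0}|\zeta G|\le C\Lambda\Delta,\qquad \int_{|\zeta|>\zeta_0}|G|\le C\Delta .$$

On $|\zeta|\le\zeta_0$ we have $X_j=\max\{G,-4\log n\}$. This differs from $G$ on a set of length at most $Cn^{-2}\sqrt\Delta$. By Cauchy–Schwarz, the truncation changes the integral by at most $C\sqrt\Delta/n\le C\Delta$. The $O(\kappa)$ error in the density contributes $C\kappa\sqrt\Delta\le C\Delta$. With (2.3), we obtain
$$\mathbb E[X_j;\,|\zeta|\le\zeta_0\mid I]\le-cg_j+C\Lambda\Delta,\qquad \mathbb E[X_j^2;\,|\zeta|\le\zeta_0\mid I]\le C\sqrt\Delta .$$

By (A.1), $\tau X_j\le1$. So on this part of the lap we may use $e^{\tau X_j}\le1+\tau X_j+\tau^2X_j^2$. On the rest, $W\ge c$, so $X_j\le C\Delta$ and $e^{\tau X_j}\le1+C\tau\Delta$. Adding the two parts proves the lemma. ∎

**Proof of Theorem 2.2.** Let $\Delta_\circ=\theta\kappa_k\ge\Lambda^{32}/n^2$. Let $\mathcal D$ consist of $\Delta_\circ$ and all $\Delta_i>\Delta_\circ$. In Steps 1 and 2 we discard events of total probability $O(\Lambda^{-2})$.

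*Step 1: losses and irregular returns.* By Lemma 2, the probability of being lost at some generation $j\le\Lambda n$ is at most $C\Lambda^2nh=C\Lambda^{-2}$. Discard this event.

Let $N(j,y)$ count the generations $l<j$ at which $U$ lies in an irregular lap with $|\sigma|\le y$. For $j\le2\Lambda n$, the generations $l\ge\Lambda$ contribute at most
$$C\Lambda^2j\sqrt{\kappa_0y}\le C\sqrt{jy}$$
in expectation. Apply Markov's inequality to the at most $\Lambda^2$ dyadic pairs $(j,y)$ with $y\ge1/n$. Outside an event of probability $C\Lambda^{-2}$,
$$N(j,y)\le\Lambda+2\Lambda^4\sqrt{jy}\qquad(j\le\Lambda n,\ \ 1/n\le y\le1). \tag{A.6}$$

*Step 2: regular returns.* Let $\mathcal F_l$ be generated by the laps of generations at most $l$. Fix $\Delta\in\mathcal D$. Put $Z_l=X_l+cg_l-C\Lambda\Delta$ on aligned regular laps of generation $l$, with the constants of Lemma 3, and $Z_l=0$ elsewhere.

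Let $Y_l$ be the infimum of $Z_l$ over the atom of $\mathcal F_{l+\Lambda}$ that contains $U$. Then $Y_l$ is $\mathcal F_{l+\Lambda}$-measurable, and Lemma 3 gives
$$\mathbb E[e^{\tau Y_l}\mid\mathcal F_l]\le e^{C\tau^2\sqrt\Delta}.$$

Fix $j\le\Lambda n$, and take $1/\tau=\Lambda+(j\sqrt\Delta)^{1/2}$. Sum the $Y_l$ over those $l<j$ in one residue class modulo $\Lambda$. Successive conditioning gives $\mathbb Ee^{\tau\sum Y_l}\le C$. So this sum exceeds $\Lambda/\tau$ with probability at most $Ce^{-\Lambda}$. Take a union bound over the classes, over $j$ and over $\Delta$. We may then assume that
$$\sum_{l<j}Y_l\le\Lambda^2\big(\Lambda+(j\sqrt\Delta)^{1/2}\big)\qquad(j\le\Lambda n,\ \Delta\in\mathcal D). \tag{A.7}$$
The rest of the proof is deterministic.

*Step 3: the total amplification.* Suppose that $U$ lies in a lap of generation $j\le\Lambda n$. For $l<j-\Lambda$, its atom in $\mathcal F_{l+\Lambda}$ is a lap, on which $r_{t_l}$ varies by at most $\gamma^{-\Lambda}$. The function $\psi_\Delta$ is $n^6$-Lipschitz in $\log w$ for $w\ge n^{-2}$, and $|(\log W)'|\le Cn$. Hence $Z_l\le Y_l+n^{-2}$. Each of the last $\Lambda$ terms $Z_l$ is at most $C\Lambda$.

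At an irregular return, $X_l\le\Lambda$. Moreover, $X_l>0$ requires $W<\Delta/2$, and hence $|\sigma|\le C\sqrt\Delta$. Combining (A.6) and (A.7) gives
$$\sum_{l<j}X_l(\Delta)\le-c\sum_{l<j,\ l\text{ regular}}g_l(\Delta)+C\Lambda\Delta j+C\Lambda^5\big(1+(j\sqrt\Delta)^{1/2}\big). \tag{A.8}$$
By (A.1) and (A.4),
$$M_{t_j}(\Delta)\le\Lambda-\frac{\Lambda^{16}\Delta}{2\kappa_0}+\sum_{l<j}X_l(\Delta). \tag{A.9}$$

Call a stage *complete* if it ends no later than $t_j+\Lambda$. By Lemma 1, a complete stage contains at least $n/(2\Lambda)$ of the times $t_l$ with $l<j$. By (A.6) with $y=1$, at least $n/(4\Lambda)$ of these returns are regular.

*Step 4: fast modes.* Let $\Delta>\theta\kappa_0$. The first $j'=\min\{j,\lceil n/(2\Lambda)\rceil\}\ge j/(2\Lambda^2)$ returns lie in stage $0$. By (A.6), at least $j'/2-3\Lambda^8$ of them are regular. Each has $g_l\ge\theta\sqrt{\kappa_0}$. So the first term on the right of (A.8) is at most $1-c\Lambda^{-4}j\sqrt{\kappa_0}$.

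By the AM–GM inequality,
$$C\Lambda^5(j\sqrt\Delta)^{1/2}\le\tfrac c2\Lambda^{-4}j\sqrt{\kappa_0}+C\Lambda^{14}\sqrt{\Delta/\kappa_0}.$$
Since $\Delta/\kappa_0>\Lambda^{-2}$, the last term and all other positive terms in (A.8) and (A.9) total at most $C\Lambda^{15}\Delta/\kappa_0$. Therefore
$$M_{t_j}(\Delta)\le-\tfrac14\Lambda^{14}-c\Lambda^{-4}j\sqrt{\kappa_0}. \tag{A.10}$$

*Step 5: intermediate modes.* Let $\Delta\in\mathcal D$ satisfy $\theta\kappa_m/2<\Delta\le\theta\kappa_m$, and suppose that stage $m$ is complete. In that stage $g_l\ge\sqrt{\theta\Delta/2}$. So the first term on the right of (A.8) is at most $-c\Lambda^{-2}n\sqrt\Delta$. It dominates the other two terms, because $\Delta\le1/n$ and $n\sqrt\Delta\ge\Lambda^{16}$. Thus
$$\sum_{l<j}X_l(\Delta)\le-c\Lambda^{-2}n\sqrt\Delta\le-c\Lambda^{14}. \tag{A.11}$$

*Step 6: the lap is aligned.* Let $\Delta_i>\theta\kappa(t_j)$. Either Step 4 applies to $\Delta_i$, or Step 5 applies with an earlier, and hence complete, stage. So $M_{t_j}(\Delta_i)\le-c\Lambda^{14}$ at the point $U$.

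We now bound the oscillation of $M_{t_j}(\Delta_i)$ over the lap.

- The last $\min\{j,\Lambda\}$ returns take at most $\Lambda^2$ steps. By (A.1), they contribute at most $2\Lambda^3$.
- If $j\ge\Lambda$, the earlier steps contribute at most $Cn^6\gamma^{-\Lambda}\le1$, because $P\le C$ on the ancestor of generation $j-\Lambda$.
- If $j<\Lambda$, the earlier steps precede $t_0$. They have $w_s\ge0.87$, where $\psi_{\Delta_i}$ is $C$-Lipschitz in $\log w$. So they contribute at most $C$.

Hence $M_{t_j}(\Delta_i)\le-\Lambda$ on the whole lap, and the lap is aligned. Since $U$ is not lost, induction shows that it lies in a lap of every generation $j\le\Lambda n$. Moreover $t_{\Lambda n}\ge T_0+2\Lambda n>T$.

*Step 7: the last iterate.* Let $j$ be the last generation with $t_j\le T$. All stages are complete, $j\ge n/(2\Lambda)$, and $M_T\le M_{t_j}+\Lambda$. There are three cases.

- If $\Delta_i>\theta\kappa_0$, then (A.10) gives $M_T(\Delta_i)\le-c\Lambda^{-15/2}\sqrt n$.
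- If $\Delta_\circ<\Delta_i\le\theta\kappa_0$, then (A.11) gives $M_T(\Delta_i)\le2\Lambda-c\Lambda^{-2}n\sqrt{\Delta_i}$.
- If $\Delta_i\le\Delta_\circ$, then for all $w\ge\kappa_k$,
$$\psi_{\Delta_i}(w)\le-\frac{\Delta_i}{w}\le\frac{\Delta_i}{2\Delta_\circ}\psi_{\Delta_\circ}(w).$$
Applying (A.11) to $\Delta_\circ$ gives $M_T(\Delta_i)\le2\Lambda-c\Lambda^{-1}n\Delta_i/\sqrt{\kappa_k}$.

Each case implies the stated bound. The total failure probability is at most $C\Lambda^{-2}+\sqrt d\,e^{-\Lambda}\le1/\Lambda$. ∎

**Proof of Theorem 2.1.** (i) Let $s_t=\eta\|x_t\|^2$. The maximum of $\phi_\eta$ on $[0,1+\eta]$ is $S=4(1+\eta)^3/27$. We have
$$s_0\le\eta\le S\le\tfrac{25}{27}(1+\eta).$$

Suppose that $s_t\le S$. By (2.1), $s_{t+1}\le\max_is_t(1+\eta\lambda_i-s_t)^2$. If $1+\eta\lambda_i\ge s_t$, the $i$-th term is at most $\phi_\eta(s_t)\le S$. Otherwise $0<s_t-1-\eta\lambda_i\le1$. This holds because $S<2$ under the first hypothesis, and $\eta(1-\lambda_d)\le1$ under the second. In that case the term is at most $s_t$.

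So $s_t\le S$ for all $t$. Each step therefore multiplies $q_{2,t}$ by
$$1-\frac{\eta\delta}{1+\eta-s_t}\ge1-\frac{27\eta\delta}{2(1+\eta)}\ge1-9\delta .$$

(ii) After rescaling, $\phi_\eta$ becomes $\phi(s)=(1+\eta)^2s(1-s)^2$, which maps $[0,1]$ into itself. Its critical value $v=\phi(1/3)$ lies in $[25/27,1]$. Since $(1+\eta)^2\le27/4$, we get $\phi(v)\le1/27$ and $\phi(\phi(v))\le1/4$. So some $s\in(\phi(v),1/3)$ has $\phi(s)=1/3$. Then
$$\phi^{(3)}(s)<s<\phi(s)<\phi^{(2)}(s),$$
and Theorem B.1 applies. ∎

### A.2 Proofs of results in Section 3

If the minimum in Theorem 2.2 is at least $\Lambda^{18}$, then $|q_{i,T}|\le e^{-2\Lambda}$. If this holds for all $i\ge2$, then $|\tan\angle(x_T,v_1)|\le\sqrt d\,e^{-2\Lambda}\le\alpha$. For $C_2$ large, the parameters in both corollaries satisfy Definition 1.

**Proof of Corollary 1.** Since $\kappa_0\le1/n$, the minimum is at least $\min\{\sqrt n,\,n\sqrt\delta,\,n^{3/2}\delta\}$. This is at least $\Lambda^{20}$ for the first choice of $n$, and at least $\delta^{-1/2}$ for the second. In both cases $T=(\Lambda^{21}+1)n$. ∎

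**Proof of Corollary 2.** We have $0\le\eta_*-\eta_t\le C\kappa_0\le\sqrt\delta$ and $T\le2\Lambda^{21}n$. By maximality of $k$, $\kappa_k\le2\Lambda^{34}/n^2$. So the minimum is at least $\Lambda^{18}$ whenever $\delta_i\ge\Lambda^{36}/n^2$. For the stated $n$, this covers all $i\ge2$.

In general, split the modes at this threshold to obtain
$$1-\hat x_T^\top A\hat x_T=\sum_i\delta_i\langle\hat x_T,v_i\rangle^2\le\frac{\Lambda^{36}}{n^2}+de^{-4\Lambda}\le\frac{2\Lambda^{36}}{n^2}.\qquad∎$$

**Proof of Theorem 3.1.** Gaussian moments give
$$\mathbb E(x^\top X)^4=3\|x\|^4,\qquad \mathbb E[YXX^\top]=(\operatorname{tr}B)I+2B.$$
Up to an additive constant, the loss is therefore (1.1) with $A=((\operatorname{tr}B)I+2B)/3$. This matrix has $\lambda_1=1$ and $\delta=\frac23(\nu_1-\nu_2)$. Since $\nu_1\le\operatorname{tr}B$, the normalization forces $\operatorname{tr}B\ge1$. Hence $\lambda_d\ge1/3$. ∎

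## B Auxiliary results

**Theorem B.1 (Li and Yorke, 1975, Theorem 1).** *Let $\phi$ be a continuous map of a compact interval into itself. Suppose that $\phi^{(3)}(s)\le s<\phi(s)<\phi^{(2)}(s)$ for some $s$. Then $\phi$ is Li–Yorke chaotic. That is, it has periodic points of every period, and there is an uncountable set of points, none asymptotically periodic, such that the distance between the orbits of any two of them has lower limit zero and positive upper limit.*

**Lemma 6.** *For real $a$, $\int_{\mathbb R}\log|1+a/\zeta^2|\,d\zeta=2\pi\sqrt{a_+}$. Consequently (2.3) holds for all $a,\Delta>0$.*

*Proof.* By scaling, it suffices to take $a=\pm1$. Continuous antiderivatives in these two cases are
$$\zeta\log(1+\zeta^{-2})+2\arctan\zeta\qquad\text{and}\qquad\zeta\log|1-\zeta^{-2}|+\log\Big|\frac{\zeta+1}{\zeta-1}\Big|.$$
They give the values $2\pi$ and $0$.

Subtracting the identity for $a$ from the identity for $a-\Delta$ gives the equality in (2.3). The inequality is immediate for $\Delta\ge a$. For $\Delta\le a$, it follows from $\sqrt a-\sqrt{a-\Delta}\ge\Delta/(2\sqrt a)$. ∎
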